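# Adaptive contraction rates for conjugate gradient posteriors and the computational price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient (CG) approximation of a Gaussian process posterior contracts at the minimax rate when the prior scale and the number of iterations are matched to the smoothness of the regression function. We determine how many iterations are needed when the smoothness is unknown. We construct a data driven CG posterior that attains the exact minimax rate simultaneously over a range of Sobolev balls. We then show that no adaptive rule based on the inner products of the CG iteration can stop earlier by more than a logarithmic factor.

The optimal cost has a phase transition. For priors of regularity $\alpha\le d$, adaptation over the whole range $(d/2,\alpha+d/2]$ is free. Beyond a threshold $\alpha\approx1.04\,d$, it has an explicit polynomial price. In contrast, the variational eigenvector posterior always pays for the roughest class in the range. We also find the cost of adaptive point estimation for the class of all Krylov methods.

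## 1 Introduction

In Gaussian process (GP) regression, the data are
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The design points are i.i.d. with law $G$ on $\mathfrak X\subset\mathbb R^d$. The errors are independent of the design and i.i.d. Gaussian with known variance, which we set to one. The prior is a centered GP with covariance $\tau^2k$.

The exact posterior costs $O(n^3)$ operations, so large scale software replaces it by a few multiplications with the kernel matrix $K=(k(X_i,X_j))_{i,j\le n}$ [Gar+18]. Wenger et al. [Wen+22] turn $m$ steps of CG into a full approximate posterior. Stankewitz and Szabó [SS24] gave the first frequentist guarantee for it. For a series prior of regularity $\alpha$ and a truth of smoothness $\beta\in(d/2,\alpha+d/2]$, they obtain the minimax rate after $D_\beta\log n$ iterations, where
$$D_\beta:=n^{d/(2\beta+d)}.$$

Both this iteration number and their scale $\tau$ depend on the unknown $\beta$. If only $\beta\ge\beta_0$ is known, one can run about $D_0:=D_{\beta_0}$ iterations and select $\tau$ afterwards. This forfeits the saving that a smooth truth should bring. The question is whether the algorithm can find out in time that it may stop.

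We answer this question up to logarithmic factors. Set
$$P_\beta:=D_0^{\ \frac{2\alpha+d}{2\alpha+3d}\,\max\left\{\frac{2\alpha+2\beta_0+d}{2\alpha+2\beta+d},\ \frac{4\alpha}{4\alpha+d}\right\}}.\tag{1.1}$$

- An adaptive CG posterior needs $D_\beta\vee P_\beta$ iterations on $\beta$-smooth functions. One explicit rule attains this for all $\beta$ at once (Theorems 4.1 and 4.2).
- Adaptive point estimation by any Krylov method needs $P_\beta$ iterations, and the same rule attains this (Theorems 4.1 and 4.3).
- The eigenvector posterior needs order $D_0$ actions even when $f_0=0$ (Proposition 4.4).

In [SS24], CG is analyzed as a numerical substitute for the eigenvector posterior. Once the smoothness is unknown, CG is better by a power of $n$.

Adaptation by empirical Bayes scaling goes back to [SVZ13]. Variational GP posteriors are studied in [NSZ22, NSZ23], and their adaptive versions in [NS25]. The bias that truncated CG causes in hyperparameter learning is described in [Pot+21]. Residual based early stopping is analyzed in [BM12, BK16, BHR18, Sta20, CW21, HR24], and our test statistic is a centered relative of the smoothed residuals used there.

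The closest lower bound is that of Blanchard, Hoffmann and Reiß [BHR18], for rules that see the leading singular coefficients and the residual norm. Proposition 4.4 transfers their argument to our model. It does not extend to CG, whose coefficients depend nonlinearly on all frequencies of the data from the first step on. A limited range of free adaptation also occurs under communication constraints [SZ20].

Sections 2 and 3 set up the posteriors, the stopping rules and our algorithm. Section 4 states the main results and Section 5 gives examples. Section 6 explains the exponents and collects the tools. All proofs are in the appendices.

**Notation.** We put $\gamma=1+2\alpha/d$, $b=\beta/d$ and $b_0=\beta_0/d$. The matrix $A=K/n$ has eigenpairs $(\hat\lambda_j,\hat u_j)$ in decreasing order. For a function $f$, we write $\mathbf f=(f(X_i))_{i\le n}$ and $\|f\|_n^2=\|\mathbf f\|^2/n$, and $\|f\|_2$ is the norm of $L^2(G)$. Constants $c,C>0$ do not depend on $n$ and may change between lines. Throughout, $n$ is sufficiently large, and "with high probability" means with probability tending to one.

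## 2 Conjugate gradient posteriors and stopping rules

### 2.1 The approximate posteriors

Let the columns of $V$ be an orthonormal basis of a subspace of $\mathbb R^n$, called the action space. Put
$$\rho=\frac1{n\tau^2},\qquad \mathsf C=V(V^\top AV+\rho)^{-1}V^\top .$$
The computation aware posterior of [Wen+22] is the GP with mean and covariance
$$\mu(x)=\frac1nk(X,x)^\top\mathsf CY,\qquad \tau^2\Big(k(x,x')-\frac1nk(X,x)^\top\mathsf C\,k(X,x')\Big).\tag{2.1}$$

The CG posterior $\Psi_{m,\tau}$ has action space $\mathcal K_m(Y)$, where $\mathcal K_m(v)=\operatorname{span}\{v,Av,\dots,A^{m-1}v\}$. It coincides with the Lanczos posterior started at $Y$ [SS24]. This space does not depend on $\tau$, so one run serves all scales. The eigenvector posterior $\Psi^{\rm EV}_{m,\tau}$ has action space $\operatorname{span}\{\hat u_j:j\le m\}$.

If $V$ is an orthonormal basis of $\mathcal K_m(v)$, the Lanczos quadrature of $v^\top g(A)v$ is
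$$\mathsf Q^v_m[g]:=v^\top Vg(V^\top AV)V^\top v .$$
It costs $m$ matrix vector products and is a function of the numbers $v^\top A^lv$, $l<2m$.

### 2.2 Stopping rules

**Definition 2.1** (CG stopping rule). Let $U$ be any auxiliary randomness independent of the data. A CG stopping rule is a stopping time $\hat m$ of the filtration
$$\mathcal F_m=\sigma\big(X,\ U,\ Y^\top A^lY:\ 0\le l\le2m\big).$$

Such a rule may use the design without restriction, including the whole spectrum of $K$. It may also use every inner product between the vectors produced in $m$ steps. This covers plain and smoothed discrepancy principles, comparisons of iterates in the empirical or RKHS norm, Lanczos approximations of the marginal likelihood, and the evidence lower bound of (2.1), for all $\tau$ simultaneously.

## 3 Adaptive posterior contraction

Let $k=\sum_j\lambda_j\phi_j\otimes\phi_j$, where $(\phi_j)$ is an orthonormal basis of $L^2(G)$ and $(\lambda_j)$ is decreasing. Denote the reproducing kernel Hilbert space (RKHS) by $\mathbb H$, and set
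$$S^\beta(R)=\Big\{f:\ \sum_jj^{2\beta/d}\langle f,\phi_j\rangle^2\le R\Big\}.$$
The squared minimax rate over this ball is $D_\beta/n$. We call a data dependent measure $\Psi$ *rate optimal* over $S^\beta(R)$ if, for every $M_n\to\infty$,
$$\sup_{f_0\in S^\beta(R)}\mathbb E_{f_0}\Psi\big\{\|f-f_0\|_2^2>M_nD_\beta/n\big\}\to0 .$$
This implies contraction in the Hellinger distance used in [SS24].

We use the following assumptions.

- **(A1) (EVD):** $\lambda_j\asymp j^{-\gamma}$ for some $\alpha>0$.
- **(A2) (Emb):** $\sup_x\sum_j\frac{\lambda_j}{\lambda_j+t}\phi_j(x)^2\le Ct^{-1/\gamma}$ for $0<t\le1$.
- **(A3) (RSP):** $\lambda_j=j^{-\gamma}$ and $\sup_j\|\phi_j\|_\infty<\infty$.

Assumption (RSP) describes the polynomial series prior of [SS24] with a bounded basis. It implies the other two.

We index scales by a resolution $J\ge1$ and put
$$\rho_J=J^{-\gamma},\qquad q_J(x)=\frac{\rho_J^2\,x}{(x+\rho_J)^2},\qquad m_J=\lceil J^{\gamma/(\gamma+2)}\log n\rceil .$$
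Further, let
$$\kappa=D_0^{1-\gamma},\qquad J_1=D_0^{\frac{\gamma+2b_0}{\gamma+2b}},\qquad J_2=D_0^{\frac{2\gamma-2}{2\gamma-1}},\qquad J_\beta=J_1\vee J_2 .$$
Then (1.1) reads $P_\beta=J_\beta^{\gamma/(\gamma+2)}$. Since $n=D_0^{2b_0+1}$, the two resolutions are characterized by
$$nJ_1^{-\gamma-2b}=\kappa=J_2^{1/2-\gamma}.\tag{3.1}$$

The following algorithm uses $\alpha$ and $\beta_0$, but neither $\beta$ nor $R$.

> **Algorithm 1** (Adaptive CG posterior).
>
> 1. Draw $Z\sim N(0,I_n)$. Let $J$ be the smallest power of two with $J\ge J_2\log n$.
> 2. Extend the Lanczos runs from $Y$ and $Z$ to $m_J$ steps, and compute $\hat T(J)=\mathsf Q^Y_{m_J}[q_J]-\mathsf Q^Z_{m_J}[q_J]$.
> 3. If $\hat T(J)>\kappa$ and $J<D_0$, double $J$ and return to step 2. Otherwise set $\hat J=J$.
> 4. Let $\hat D$ minimize, over $J\in\{1,2,4,\dots,\hat J\}$,
> $$\hat\ell(J)=\mathsf Q^Y_{m_{\hat J}}\Big[\frac{\rho_J}{x+\rho_J}\Big]+\mathsf Q^Z_{m_{\hat J}}\big[\log(1+x/\rho_J)\big].$$
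> 5. Return $\hat\tau^2=\hat D^\gamma/n$ and $\hat m=m_{\hat J}\vee\hat D$.

Up to a constant, $\hat\ell$ is the one probe stochastic Lanczos estimate of minus twice the log marginal likelihood [UCS17, Gar+18]. Steps 2 and 3 decide over which scales it is minimized. The output $\hat m$ is a CG stopping rule, and the total number of matrix vector products is $O(\hat m)$.

## 4 Main results

**Theorem 4.1** (Adaptive contraction). *Assume (EVD) and (Emb). Let $0<\beta_0\le\beta\le\alpha+d/2$ and $R>0$. Uniformly over $f_0\in S^\beta(R)$, Algorithm 1 satisfies*
$$\hat D=O_P(D_\beta)\qquad\text{and}\qquad\mathbb P_{f_0}\{m_{\hat J}\le P_\beta\log^2n\}\to1 .$$
*In particular, $\hat m=O_P(D_\beta\vee P_\beta\log^2n)$. Moreover:*

1. *The mean $\mu$ of $\Psi_{m_{\hat J},\hat\tau}$ satisfies $\|\mu-f_0\|_n^2+\|\mu-f_0\|_2^2=O_P(D_\beta/n)$, uniformly over $S^\beta(R)$.*
2. *If (RSP) holds and $\beta>d/2$, the CG posterior $\Psi_{\hat m,\hat\tau}$ is rate optimal over $S^\beta(R)$.*
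3. *Without these two conditions, the posterior with scale $\hat\tau$ and action space $\mathcal K_{m_{\hat J}}(Y)+\operatorname{span}\{AZ_i:i\le2\hat D+1\}$ is rate optimal over $S^\beta(R)$. Here the $Z_i$ are fresh standard Gaussian vectors.*

The next theorem shows that both terms in the iteration number are necessary.

**Theorem 4.2** (Price of adaptation). *Assume (RSP) and let $d/2<\beta_0<\beta\le\alpha+d/2$. Let $\hat m$ be any CG stopping rule and $\hat\tau$ any statistic such that $\Psi_{\hat m,\hat\tau}$ is rate optimal over both $S^{\beta_0}(1)$ and $S^\beta(1)$. Then*
$$\sup_{f_0\in S^\beta(1)}\mathbb P_{f_0}\{\hat m>m\}\to1\qquad\text{for every sequence }\ m=o\big(D_\beta\vee P_\beta\log^{-C}n\big),$$
*where $C$ depends only on $\alpha,\beta,\beta_0$ and $d$.*

The term $D_\beta$ comes from the posterior covariance. The term $P_\beta$ is the cost of learning that it is safe to stop. It applies equally to gradient descent, its accelerated versions and kernel partial least squares.

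**Theorem 4.3** (Krylov estimators). *Assume (RSP) and let $d/2<\beta_0<\beta\le\alpha+d/2$. Let $\hat m$ be a CG stopping rule, and let $\hat{\mathbf f}$ be any statistic with values in $\operatorname{span}\{AY,\dots,A^{\hat m}Y\}$. If $\|\hat{\mathbf f}-\mathbf f_0\|^2/n=O_P(D_0/n)$ uniformly over $S^{\beta_0}(1)$, then*
$$\sup_{f_0\in S^\beta(1)}\mathbb P_{f_0}\{\hat m>P_\beta\log^{-C}n\}\to1 .$$

Theorem 4.1(1) attains this bound up to logarithms. When $\beta$ is known, the same theorem with $\beta_0=\beta$ needs only about $D_\beta^{\gamma/(\gamma+2)}$ iterations. Since $J_1^{\gamma+2b}=D_\beta^{2b+1}D_0^{\gamma-1}$, adaptive point estimation has a polynomial price for every $\beta>\beta_0$.

**Proposition 4.4** (Eigenvector posterior). *Assume (RSP) and $\beta_0>d/2$. Let $\hat m$ be a stopping time of $\sigma(X,U,\|Y\|,\langle Y,\hat u_j\rangle:j\le m)$, and let $\hat\tau$ be any statistic. If $\Psi^{\rm EV}_{\hat m,\hat\tau}$ is rate optimal over $S^{\beta_0}(1)$, then under $f_0=0$ we have $\mathbb P_0\{\hat m>m\}\to1$ for every $m=o(D_0)$.*

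**Remark 4.5** (Scope). All results assume exact arithmetic. In the lower bounds, $\hat\tau$ and the coefficients of $\hat{\mathbf f}$ may depend on all the data, and only the stopping decision is restricted. The bounds do not cover decisions based on a validation sample, or on products of $Y$ with other kernel matrices. Whether $P_\beta$ is optimal among arbitrary matrix vector algorithms remains open, as does the exact power of $\log n$.

## 5 Examples

### 5.1 Series priors with polynomially decaying eigenvalues

Let $\gamma_*\approx3.086$ be the largest root of $\gamma^3-2\gamma^2-4\gamma+2$, and put $\alpha_*=(\gamma_*-1)d/2\approx1.04\,d$.

**Corollary 5.1** (Phase transition). *Assume (RSP). Algorithm 1 with $\beta_0=d/2$ gives a CG posterior that is rate optimal for all $\beta\in(d/2,\alpha+d/2]$ and all $R>0$.*

1. *If $\alpha<\alpha_*$, it uses $\hat m=O_P(D_\beta)$ iterations for every such $\beta$.*
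2. *If $\alpha>\alpha_*$ and $\beta=\alpha+d/2$, every CG stopping rule that is adaptive over this range satisfies $\sup_{f_0\in S^\beta(1)}\mathbb P_{f_0}\{\hat m>n^cD_\beta\}\to1$ for some $c>0$.*

The table lists the exponent of $n$ in the number of actions for $d=1$ and $\beta=\alpha+1/2$.

| $\alpha$ | Known $\beta$ | Adaptive CG | Adaptive eigenvector posterior |
|---|---|---|---|
| $1/2$ | $1/3$ | $1/3$ | $\ge1/2$ |
| $1$ | $1/4$ | $1/4$ | $\ge1/2$ |
| $3/2$ | $1/5$ | $2/7$ | $\ge1/2$ |
| $5/2$ | $1/7$ | $15/44$ | $\ge1/2$ |

In the last two rows the price is set by $J_2$. The resolution $J_1$ can also be decisive, for instance when $\alpha=10d$ and $\beta=0.7d$.

### 5.2 Matérn covariance kernel

**Corollary 5.2** (Matérn prior). *Let $k$ be the Matérn kernel of regularity $\alpha$ on $[0,1]^d$, and let $G$ have a density bounded away from zero and infinity. Then the iteration bounds and parts (1) and (3) of Theorem 4.1 hold over balls of the Sobolev space $H^\beta([0,1]^d)$, for all $0<\beta_0\le\beta\le\alpha+d/2$.*

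## 6 Technical analysis

We first explain the exponents informally. A polynomial of degree $m$ can spend half of its roots on the largest eigenvalues and use a Chebyshev factor on the rest. It then resolves eigenvalues down to $m^{-\gamma-2}$, that is, frequencies up to $J=m^{1+2/\gamma}$. This acceleration is classical [AL86, Han95].

A $\beta_0$-smooth function can hide slightly more than $D_0$ units of energy $n\|f\|_2^2$ just below frequency $D_0$. A polynomial filter that vanishes at zero and has resolution $J$ sees this energy damped to $D_0(J/D_0)^\gamma$. To be noticed, it must exceed the energy $nJ^{-2b}$ that a $\beta$-smooth function may have at frequency $J$. It must also exceed the noise fluctuation $\sqrt J$. These two conditions give (3.1).

### 6.1 Analysis of the adaptive algorithm

Put $t_n=(n^{-1}\log^2n)^\gamma$.

**Lemma 6.1** (Design). *Assume (EVD) and (Emb), and fix $c>0$. On events $\Omega_n\in\sigma(X)$ of high probability:*

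1. $\big|\|g\|_n^2-\|g\|_2^2\big|\le\frac12(\|g\|_2^2+t_n\|g\|_{\mathbb H}^2)$ *for all $g\in\mathbb H$, and $|\hat\lambda_j-\lambda_j|\le\frac12(\lambda_j+t_n)$ for all $j\le n$.*
2. $\hat\lambda_j\asymp j^{-\gamma}$ *and* $\sum_{i>j}\hat\lambda_i\le Cj^{1-\gamma}$ *for $j\le n^{1-c}$.*
3. *Under (RSP), $(j+\frac14)^{-\gamma}<\hat\lambda_j<(j-\frac14)^{-\gamma}$ for $j\le\sqrt n/\log^2n$.*

**Lemma 6.2** (Quadrature). *On $\Omega_n$, let $J_2\le J\le2D_0$, $m\ge m_J$, $\rho_J\le\rho\le1$ and $\|v\|\le n$. Form $\mathsf C$ from $\mathcal K_m(v)$. Then $\|(A+\rho)^{-1}v-\mathsf Cv\|_{A+\rho}$ and the errors*
$$\big|\mathsf Q^v_m[g]-v^\top g(A)v\big|,\qquad g(x)\in\Big\{\frac\rho{x+\rho},\ \frac{\rho^2x}{(x+\rho)^2},\ \log(1+x/\rho)\Big\},$$
*are uniformly smaller than any power of $1/n$.*

**Lemma 6.3** (Posterior spread). *On $\Omega_n$, suppose that the action space contains $s_1,\dots,s_r$, where $1\le r\le n^{1-c}$. Then the posterior $\Psi$ in (2.1) satisfies*
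$$\int\|f-\mu\|_2^2\,d\Psi\le C\tau^2\Big(\sum_{j\le r}\hat\lambda_j\|s_j-\hat u_j\|^2+r^{1-\gamma}+\rho r\Big).$$

### 6.2 Analysis of the information in a CG run

In this subsection we assume (RSP) and $d/2<\beta_0<\beta$. In particular, $D_0\le n^{1/2-c}$.

**Lemma 6.4** (Spectral localization). *Let $\omega_j=n^{-1}\sum_i\langle\boldsymbol\phi_j,\hat u_i\rangle^2\delta_{\hat\lambda_i}$ and $\zeta=\sqrt{D_0/n}\,\log n$. For any deterministic set of $O(\log n)$ indices $j\le D_0$, with high probability all of them satisfy*
$$|\omega_j(\mathbb R)-1|\le\zeta,\qquad\int\Big(\frac{x-\lambda_j}{x+\lambda_j}\Big)^2d\omega_j(x)\le\zeta^2 .$$

**Lemma 6.5** (Resolution of polynomials). *There is a constant $C_1$ such that the following holds on $\Omega_n$. Let $a=(C_1m)^{-\gamma-2}\ge D_0^{-\gamma}$. If $p$ has degree at most $2m$ and $p_L$ is its Taylor polynomial of order $L$ at zero, then*
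$$\sup_{[0,a]}|p-p_L|\le C2^{-L}\max_{j:\hat\lambda_j>a}|p(\hat\lambda_j)| .$$

For $D\in\{D_0,D_\beta\}$ and a sequence $\ell\to\infty$ with $\ell\le\log n$, define a spike $h$ by
$$j_*=\lfloor D/\ell\rfloor,\qquad E=\ell D,\qquad h=\sqrt{E/n}\,\phi_{j_*}.\tag{6.1}$$
For $D=D_\beta$, its squared $S^\beta$-norm is at most $\ell^{1-2b}\to0$, and likewise for $\beta_0$. Let $\Pi_*$ be the spectral projection of $A$ for the interval $[\lambda_{j_*}/2,2\lambda_{j_*}]$. By Lemma 6.4, $\|\Pi_*\mathbf h\|^2\ge E/2$ with high probability.

**Lemma 6.6** (A missed spike). *Let $f_0\in\operatorname{span}\{\phi_j:j\le j_*\}$ with $\|f_0\|_2\le1$. Suppose that $\|\Pi_*\mathbf f_0\|^2\ge E/2$ with high probability. Then, with high probability:*

1. *Every $v\in\mathbb R^n$ with $\|\Pi_*v\|\le\|\Pi_*Y\|/4$ satisfies $\|v-\mathbf f_0\|^2\ge E/8$.*
2. *For all $\tau>0$ and all $m\le D\ell^{-(\gamma+2)/(\gamma-1)}$, both $\Psi_{m,\tau}$ and $\Psi^{\rm EV}_{m,\tau}$ give mass at most $1/2$ to $\{\|f-f_0\|_2^2\le E/(100n)\}$.*

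The main step in the lower bounds is the following proposition.

**Proposition 6.7** (Indistinguishable runs). *Let $m=\lfloor P_\beta\log^{-C_2}n\rfloor$ with $C_2$ large enough. There are $f^{(0)}\in S^\beta(1)$ and $f^{(1)}\in S^{\beta_0}(1)$, depending on $n$, such that*
$$\sup_{F\in\mathcal F_m}\big|\mathbb P_{f^{(0)}}(F)-\mathbb P_{f^{(1)}}(F)\big|\to0 .$$
*Moreover, $f^{(1)}$ satisfies the hypotheses of Lemma 6.6 with $D=D_0$ and $\ell=\log n$.*

The construction matches moments, in the spirit of [LNS99]. A CG run reveals $2m+1$ moments of the spectral measure of $Y$ exactly. We match only $O(\log n)$ of them through the signal, and show that the observation noise absorbs every remaining discrepancy.

## Appendix A Proofs of main results

**Proof of Theorem 4.1** (Adaptive contraction). We work on $\Omega_n\cap\{\|Y\|\vee\|Z\|\le n\}$. All estimates are uniform over $S^\beta(R)$. Define
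$$B(J)=\mathbf f_0^\top\rho_J(A+\rho_J)^{-1}\mathbf f_0,\qquad T(J)=\mathbf f_0^\top q_J(A)\mathbf f_0\le\rho_JB(J).$$
The ridge identity gives $B(J)=n\min_{g\in\mathbb H}\{\|f_0-g\|_n^2+\rho_J\|g\|_{\mathbb H}^2\}$. Take for $g$ the truncation of $f_0$ at frequency $J$. Since $2b\le\gamma$, this yields
$$\mathbb EB(J)\le CnJ^{-2b}.\tag{A.1}$$

For $J\le D$ we also have
$$B(J)\le2D^\gamma T(J)+2B(D).\tag{A.2}$$
Indeed, for $x\ge\rho_D$,
$$\frac{\rho_J}{x+\rho_J}=q_J(x)\Big(\frac1{\rho_J}+\frac1x\Big)\le2D^\gamma q_J(x).$$
For $x<\rho_D$, the left side is at most $1\le2\rho_D/(x+\rho_D)$.

*Step 1: The test.* Given $X$, the variable $Y^\top q_J(A)Y-Z^\top q_J(A)Z$ has mean $T(J)$. By Lemma 6.1(2), its variance is
$$4\operatorname{tr}q_J(A)^2+4\|q_J(A)\mathbf f_0\|^2\le C\rho_J^2J+\rho_JT(J).$$
By Chebyshev's inequality and (3.1), a deviation larger than $T(J)/2+\kappa/4$ has probability at most $C(J_2/J)^{\gamma-1/2}$. The sum over dyadic $J\ge J_2\log n$ tends to zero. With Lemma 6.2, we conclude that with high probability
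$$|\hat T(J)-T(J)|\le T(J)/2+\kappa/2$$
for all dyadic $J\in[J_2\log n,2D_0]$. Hence $T(J)\le\kappa/3$ implies $\hat T(J)\le\kappa$, which in turn implies $T(J)\le3\kappa$.

By (A.1) and (3.1), $\mathbb ET(J)\le C\kappa(J_1/J)^{\gamma+2b}$. Therefore $\hat J\le2J_\beta\log n$ with high probability, which gives $m_{\hat J}\le P_\beta\log^2n$.

Next, we claim that
$$\min_{J\le\hat J,\ J\text{ dyadic}}\{B(J)+J\}=O_P(D_\beta).\tag{A.3}$$
If $\hat J\ge D_\beta$, use (A.1) at the first dyadic $J\ge D_\beta$. Otherwise $\hat J<D_\beta\le D_0$, so the loop ended with $\hat T(\hat J)\le\kappa$. Then (A.2) gives
$$B(\hat J)\le6D_\beta^\gamma D_0^{1-\gamma}+2B(D_\beta)=O_P(D_\beta).$$

*Step 2: The scale.* By Lemma 6.2, up to a uniform $o(1)$ term, $\hat\ell(J)-\|\varepsilon\|^2$ equals
$$B(J)+2\mathbf f_0^\top\rho_J(A+\rho_J)^{-1}\varepsilon-\varepsilon^\top A(A+\rho_J)^{-1}\varepsilon+Z^\top\log(I+A/\rho_J)Z .$$
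Given $X$, this expression has mean
$$\Theta(J)=B(J)+\sum_j\Big(\log(1+\hat\lambda_j/\rho_J)-\frac{\hat\lambda_j}{\hat\lambda_j+\rho_J}\Big).$$
The summands are nonnegative, and at least $c$ for $j\le J$. Lemma 6.1(2) gives $\sum_j\log^p(1+\hat\lambda_j/\rho_J)\le CJ$ for $p=1,2$. Thus $\Theta(J)\asymp B(J)+J$, and the conditional variance is at most $C\Theta(J)$.

A deviation larger than $(\Theta(J)+D_\beta)/2$ has probability at most $C/D_\beta$. A union bound over the $O(\log n)$ dyadic scales gives, with high probability,
$$\Theta(\hat D)\le3\min_{J\le\hat J}\Theta(J)+4D_\beta .$$
By (A.3),
$$B(\hat D)+\hat D=O_P(D_\beta).\tag{A.4}$$

*Step 3: The mean.* Let $\rho=\rho_{\hat D}$ and $w=\mathsf CY$, for any action space containing $\mathcal K_{m_{\hat J}}(Y)$. The vector $w$ is the best approximation of $(A+\rho)^{-1}Y$ from this space in the $(A+\rho)$-norm. Since $\boldsymbol\mu=Aw$, Lemma 6.2 gives
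$$n\|\mu-f_0\|_n^2\le3B(\hat D)+3\|A(A+\rho)^{-1}\varepsilon\|^2+o(1).$$
The second term increases with $\hat D$, and its conditional mean at a fixed resolution $J$ is at most $CJ$. By (A.4), the right side is $O_P(D_\beta)$.

For every action space and every $\rho>0$, we have $w^\top(A+\rho)w=Y^\top w$. Hence
$$n\|\mu\|_{\mathbb H}^2=w^\top Aw=Y^\top w-\rho\|w\|^2\le\|Y\|^2/(4\rho).\tag{A.5}$$
Let $g$ be the truncation of $f_0$ at $D_\beta$. Then $\|\mu-g\|_{\mathbb H}^2=O_P(D_\beta^\gamma)$, and $t_nD_\beta^\gamma=o(D_\beta/n)$. Both $\|f_0-g\|_2^2$ and $\|f_0-g\|_n^2$ are $O_P(D_\beta/n)$. Lemma 6.1(1) applied to $\mu-g$ now gives $\|\mu-f_0\|_2^2=O_P(D_\beta/n)$. This proves part (1).

By Markov's inequality, parts (2) and (3) follow once the posterior spread is $O_P(\hat D/n)$. In view of Lemma 6.3, it suffices to find $r\asymp\hat D$ and vectors $s_j$ in the action space with
$$\sum_{j\le r}\hat\lambda_j\|s_j-\hat u_j\|^2=O_P(r^{1-\gamma}).\tag{A.6}$$

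*Step 4: CG actions.* We use a filter of the type in [Saa80, SS24]. Write $m=\hat m\ge n^c$ and $r=\hat D\wedge\lfloor m/30\rfloor\ge\hat D/60$. Since $\beta>d/2$, Lemma 6.1(3) applies to all indices up to $2r+1$ with high probability. It gives $\hat\lambda_{2r+1}\le\hat\lambda_r/2$, and $\hat\lambda_i/|\hat\lambda_i-\hat\lambda_j|\le4r/|i-j|$ for distinct $i,j\le2r$. For $j\le r$, let
$$p_j(x)=\Big(\frac x{\hat\lambda_j}\Big)^{m-2r}\prod_{i\le2r,\ i\ne j}\frac{x-\hat\lambda_i}{\hat\lambda_j-\hat\lambda_i}.$$
This polynomial has degree $m-1$. On $[0,\hat\lambda_{2r+1}]$ it satisfies
$$|p_j|\le2^{2r-m}\frac{(4r)^{2r-1}}{(j-1)!\,(2r-j)!}\le2^{2r-m}e^{8r}\le e^{-m/3}.$$
Given $X$, the variables $\langle Y,\hat u_j\rangle$ are Gaussian with variance one. With high probability, they all exceed $n^{-2}$ in modulus. Then $s_j=p_j(A)Y/\langle Y,\hat u_j\rangle\in\mathcal K_m(Y)$ satisfies $\|s_j-\hat u_j\|\le n^3e^{-m/3}$, and (A.6) follows.

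*Step 5: Random actions.* This is the range finder calculation of [HMT11]. Put $r=\hat D$, $\mathbf Z=(Z_1,\dots,Z_{2r+1})$ and $\mathbf Z_1=(\hat u_1,\dots,\hat u_r)^\top\mathbf Z$. Let $v_j$ be the $j$-th column of the pseudoinverse of $\mathbf Z_1$, and set $s_j=A\mathbf Zv_j/\hat\lambda_j$.

The difference $s_j-\hat u_j$ is orthogonal to $\hat u_1,\dots,\hat u_r$. The inverse Wishart mean gives $\mathbb E\|v_j\|^2=1/r$. Taking expectations over $\mathbf Z$,
$$\mathbb E\sum_{j\le r}\hat\lambda_j\|s_j-\hat u_j\|^2=\sum_{j\le r}\frac1{r\hat\lambda_j}\sum_{i>r}\hat\lambda_i^2\le\sum_{i>r}\hat\lambda_i\le Cr^{1-\gamma}.$$
This is (A.6). ∎

**Proof of Proposition 6.7** (Indistinguishable runs). Take $a$ from Lemma 6.5 and set $J=a^{-1/\gamma}$. Then
$$J\asymp J_\beta(\log n)^{-C_2(\gamma+2)/\gamma},\qquad n^c\le J\le n^{-c}D_0 .$$
We write $x\lessapprox x'$ if $x\le x'\log^Cn$ with $C$ independent of $C_2$. Eigenvalues and spectral measures are expressed in the variable $y=x/a$. Use the spike (6.1) with $D=D_0$ and $\ell=\log n$, and put
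$$y_*=\lambda_{j_*}/a\le n^{-c},\qquad\Gamma:=Ey_*\lessapprox\kappa J^\gamma\le n^{-c}J .\tag{A.7}$$

Let $L=\lceil4\log_2n\rceil$. We use the nodes $z_l$, the width $\eta=L^{-4}$ and the seminorm $\|\cdot\|_*$ of Lemma B.1. Define the disjoint subintervals of $(0,1)$
$$W_*=[y_*/2,2y_*],\qquad W_l=[z_l-\eta,z_l+\eta],\qquad W_l'=(z_l+\eta,z_l+2\eta],\qquad l\le L.$$

*Step 1: The hypotheses.* Choose indices $j_l\le CJL^2$ such that $y_l:=\lambda_{j_l}/a$ lies within $\eta/2$ of $z_l$. This is possible because the numbers $\lambda_j/a$ have spacing $O(1/J)$ in $[0,1]$.

If $J_\beta=J_2$, set $e_1=\dots=e_L=0$. Otherwise, use Lemma B.1 to choose $e_l$ with $\|E\delta_{y_*}-\sum_le_l\delta_{y_l}\|_*=0$ and $\sum_l|e_l|\le CL^3\Gamma$. Define
$$f^{(0)}=\sum_{l:e_l>0}\sqrt{e_l/n}\,\phi_{j_l},\qquad f^{(1)}=h+\sum_{l:e_l<0}\sqrt{|e_l|/n}\,\phi_{j_l}.$$

In the first case, (3.1) gives $\Gamma/\sqrt J\lessapprox(J/J_2)^{\gamma-1/2}$. In the second case, it gives $n^{-1}\sum_lj_l^{2b}|e_l|\lessapprox(J/J_1)^{\gamma+2b}$. For $C_2$ large, both cases therefore yield $f^{(0)}\in S^\beta(1)$, $f^{(1)}\in S^{\beta_0}(1)$ and
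$$\Big\|E\delta_{y_*}-\sum_le_l\delta_{y_l}\Big\|_*\le L^{-6}\sqrt J .\tag{A.8}$$

*Step 2: Localization.* Fix a design in $\Omega_n$ for which the bounds of Lemma 6.4 hold at $j_*,j_1,\dots,j_L$. All further estimates are uniform over such designs.

For $i\in\{*,1,\dots,L\}$, let $\bar\omega_i$ be the restriction of $\omega_{j_i}$ to $W_i$. Outside $W_i$ we have $|y-y_i|/(y+y_i)\ge\eta/5$, and inside it $y\le2y_i$. Hence
$$\omega_{j_i}(W_i^c)\lessapprox\zeta^2,\qquad|\bar\omega_i(\mathbb R)-1|\lessapprox\zeta,\qquad\int|y-y_i|\,d\bar\omega_i\le Cy_i\zeta .$$
With Markov's inequality for derivatives of polynomials, this gives
$$\|\bar\omega_i-\delta_{y_i}\|_*\lessapprox y_i\zeta .\tag{A.9}$$

For $s\in\{0,1\}$, obtain $\tilde{\mathbf f}^{(s)}$ from $\mathbf f^{(s)}$ by replacing each $\boldsymbol\phi_{j_i}$ by its spectral projection onto $W_i$. Then
$$\|\tilde{\mathbf f}^{(s)}-\mathbf f^{(s)}\|\lessapprox\sqrt E\,\zeta\le n^{-c}.$$
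It follows that $\|\Pi_*\mathbf f^{(1)}\|^2=(1+o(1))E$ and $\|\mathbf f^{(1)}\|^2\le2E$. This verifies the hypotheses of Lemma 6.6.

The laws $N(\mathbf f^{(s)},I)$ and $N(\tilde{\mathbf f}^{(s)},I)$ are at total variation distance $o(1)$. We may therefore replace $Y$ by a vector whose coordinates in the basis $(\hat u_j)$ are $\tilde f_j^{(s)}+g_j$, with $g_j$ i.i.d. standard normal.

*Step 3: The lower part of the spectrum.* Using the same $g_j$ for both hypotheses, let
$$\nu_s=\sum_{j:\hat\lambda_j\le a}(\tilde f^{(s)}_j+g_j)^2\delta_{\hat\lambda_j/a}.$$
Their difference is
$$\Delta:=\nu_1-\nu_0=E\bar\omega_*-\sum_le_l\bar\omega_l+\Delta',\qquad\Delta'=2\sum_j(\tilde f^{(1)}_j-\tilde f^{(0)}_j)g_j\delta_{\hat\lambda_j/a}.$$
By (A.9), replacing each $\bar\omega_i$ by $\delta_{y_i}$ changes $\|\Delta\|_*$ by $\lessapprox\Gamma\zeta\le n^{-c}\sqrt J$.

For a fixed $q$ bounded by one on $[0,1]$, the centered variable $\int yq\,d\Delta'$ has variance at most $C(Ey_*^2+\sum_l|e_l|)\lessapprox\Gamma$. Expanding $q$ in the Lagrange basis at the $z_l$ gives $\mathbb E\|\Delta'\|_*\lessapprox\sqrt\Gamma$. Together with (A.7) and (A.8), we obtain with high probability
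$$\|\Delta\|_*\le2L^{-6}\sqrt J,\qquad|\Delta(\mathbb R)|\le CE.\tag{A.10}$$

*Step 4: The first $L$ moments.* Let $I_0=\{j:j>n/2\}$, and let $I_l=\{j:\hat\lambda_j/a\in W'_l\}$ for $1\le l\le L$. By Lemma 6.1, $|I_l|\ge c\eta J$ for $l\ge1$, and $\hat\lambda_j/a\le t_n/a\le n^{-1/2}$ on $I_0$. These sets are disjoint and carry no signal under either hypothesis. Put
$$\chi_l=\sum_{j\in I_l}g_j^2,\qquad\pi_l=\chi_l^{-1}\sum_{j\in I_l}g_j^2\delta_{\hat\lambda_j/a},\qquad0\le l\le L .$$
Condition on $\pi_0,\dots,\pi_L$ and on the $g_j$ outside these sets. This fixes $\Delta$. The $\chi_l$ remain independent chi-square variables, because the length and direction of a standard Gaussian vector are independent.

Consider polynomials of degree at most $L$ that vanish at zero. As functionals on this space, Lemma B.1 and (A.10) give
$$\Delta=\sum_{l\ge1}v_l'\pi_l,\qquad\pi_0=\sum_{l\ge1}v''_l\pi_l,$$
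with $\sum_l|v'_l|\le CL^{-3}\sqrt J$ and $\sum_l|v_l''|\le CL^3n^{-1/2}$. Set
$$v_0=\frac{\Delta(\mathbb R)-\sum_lv'_l}{1-\sum_lv''_l},\qquad v_l=v'_l-v_0v''_l\quad(l\ge1).$$
Then $\Delta=\sum_{l\ge0}v_l\pi_l$ on all polynomials of degree at most $L$. Moreover, $|v_0|\le CE$ and $\sum_{l\ge1}|v_l|\le CL^{-3}\sqrt J$.

For the moments of order $0,\dots,L$, passing from $\nu_0$ to $\nu_1$ is thus the same as shifting each $\chi_l$ by $v_l$. The chi-square density with $r\ge2$ degrees of freedom is unimodal and bounded by $Cr^{-1/2}$. The total variation cost of the shifts is therefore at most
$$C\sum_{l\ge0}\frac{|v_l|}{\sqrt{|I_l|}}\le C\Big(\frac E{\sqrt n}+\frac1L\Big)\to0 .$$
Consequently, $\nu_0$ and $\nu_1$ can be recoupled so that, with high probability, their moments of order $0,\dots,L$ agree exactly. With high probability, both also have mass at most $2n$.

*Step 5: All remaining moments.* Condition on such a pair. For $\deg p\le2m$, Lemma 6.5 yields
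$$\Big|\int p(ay)\,d(\nu_1-\nu_0)(y)\Big|\le Cn2^{-L}\max_{\hat\lambda_j>a}|p(\hat\lambda_j)| .$$
By the Hahn–Banach theorem, there are numbers $\theta_j$ with $\sum_j|\theta_j|\le Cn^{-3}$ such that the integral equals $\sum_{\hat\lambda_j>a}\theta_jp(\hat\lambda_j)$ for all these $p$.

Under hypothesis $s$,
$$Y^\top p(A)Y=\int p(ay)\,d\nu_s(y)+\sum_{\hat\lambda_j>a}g_j^2\,p(\hat\lambda_j),$$
where the $g_j$ in the sum are independent of the pair. Changing the hypothesis now amounts to shifting each $g_j^2$ by $\theta_j$. The density of $g_j^2$ is decreasing, so one such shift costs $\mathbb P\{g_j^2\le|\theta_j|\}\le|\theta_j|^{1/2}$ in total variation. The total cost is at most $C/n$.

Hence the conditional laws of $(Y^\top A^lY)_{l\le2m}$ given $X$ are at distance $o(1)$. Integrating over $X$ and $U$ finishes the proof. ∎

**Proof of Theorem 4.2** (Price of adaptation). It suffices to treat the two terms of the maximum separately.

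Suppose first that $m=o(D_\beta)$. Choose $\ell\to\infty$ so slowly that $\ell\le\log n$ and $m\le D_\beta\ell^{-(\gamma+2)/(\gamma-1)}$. Take $f_0=h\in S^\beta(1)$ from (6.1) with $D=D_\beta$. Lemma 6.6(2) and rate optimality with $M_n=\ell/100$ force $\mathbb P_h\{\hat m\le m\}\to0$.

Now take $m$ as in Proposition 6.7, so that $m\le n^{-c}D_0$. The same argument over $S^{\beta_0}(1)$ gives $\mathbb P_{f^{(1)}}\{\hat m\le m\}\to0$. This event belongs to $\mathcal F_m$. Its probability therefore also tends to zero under $f^{(0)}\in S^\beta(1)$. ∎

**Proof of Theorem 4.3** (Krylov estimators). Keep the notation of the proof of Proposition 6.7. We claim that under $f^{(1)}$, with high probability, no polynomial $p$ of degree at most $m$ with $p(0)=0$ satisfies
$$\|p(A)Y-\mathbf f^{(1)}\|^2<E/8 .$$
Since $E=D_0\log n$, the claim forces $\mathbb P_{f^{(1)}}\{\hat m\le m\}\to0$, and Proposition 6.7 transfers this to $f^{(0)}$.

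We may work with the localized $Y$ of Step 2. With high probability, the conclusion of Lemma 6.6(1) holds, all coordinates of $Y$ exceed $n^{-2}$ in modulus, and $\chi_l\ge c\eta J$ for all $l$.

Suppose that such a $p$ exists. Then $\|p(A)Y\|^2\le CE$, so $\max_j|p(\hat\lambda_j)|\le n^3$. By Lemma 6.5, $p(ay)=yq(y)+O(1/n)$ on $[0,1]$, with $\deg q<L$. By Lemma 6.6(1), $|p(ay)|>1/4$ somewhere in $W_*$. Hence $\sup_{[0,1]}|q|\ge c/y_*$.

Lemma B.1 now gives an $l\ge1$ with $|\int p(ay)\,d\pi_l|\ge cL^{-3}/y_*$. By Jensen's inequality,
$$\|p(A)Y\|^2\ge\chi_l\int p(ay)^2d\pi_l\ge cL^{-10}J(j_*/J)^{2\gamma}\ge n^cE,$$
a contradiction. ∎

**Proof of Proposition 4.4** (Eigenvector posterior). Given $m=o(D_0)$, choose $\ell$ and $h$ as in the first part of the proof of Theorem 4.2, with $D=D_0$. Lemma 6.6 gives $\mathbb P_h\{\hat m\le m\}\to0$.

By Lemma 6.4, we may replace the mean $\mathbf h$ by $\Pi_*\mathbf h$ at total variation cost $o(1)$. Since $m=o(j_*)$, the new mean has no component along $\hat u_j$ for $j\le m$ or $j>n/2$. Compared with $f_0=0$, it changes $\|Y\|^2$ by $O_P(E)$. As in Step 4 above, $\chi_0$ absorbs this shift, because $E/\sqrt n\to0$. Hence $\mathbb P_0\{\hat m\le m\}\to0$. ∎

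## Appendix B Auxiliary results

Define $S_n:\mathbb H\to\mathbb R^n$ by $S_ng=\mathbf g/\sqrt n$. Then $A=S_nS_n^*$ has the same nonzero eigenvalues as $\hat\Sigma=S_n^*S_n$. The operator $\Sigma=\mathbb E\hat\Sigma$ satisfies $\Sigma\phi_j=\lambda_j\phi_j$.

We use two published inequalities. Let $\xi_i$ be i.i.d. vectors in a separable Hilbert space with $\|\xi_i\|^2\le r$, and let $\mathcal E=n^{-1}\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1$.

- If $\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$, then $\mathbb P\{\|\mathcal E\|>1/2\}\le4n^2e^{-cn/r}$ [Oli10]. The bound is dimension free, so it extends from finite dimensions by approximation.
- In general, $\mathbb P\{\|\mathcal E\|_{\rm HS}>1/2\}\le2e^{-cn/r^2}$. This is Hoeffding's inequality in Hilbert space [Pin94].

**Proof of Lemma 6.1** (Design). Apply the first inequality to $\xi_i=(\Sigma+t_n)^{-1/2}k(\cdot,X_i)$. By (Emb), we may take $r=Cn/\log^2n$. With high probability, $\pm(\hat\Sigma-\Sigma)\preceq(\Sigma+t_n)/2$. This and the min-max principle give (1). Part (2) follows because $nt_n=o(j^{1-\gamma})$ for $j\le n^{1-c}$.

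Part (3) is a relative perturbation bound of the type in [JW23]. For $z=(j\pm\frac14)^{-\gamma}$, take $\xi_i=|\Sigma-z|^{-1/2}k(\cdot,X_i)$. Then
$$\|\xi_i\|^2\le C\sum_l\frac{\lambda_l}{|\lambda_l-z|}\le Cj\log(j+1).$$
By the second inequality, with high probability $\|\mathcal E\|\le1/2$ for all these $z$ with $j\le\sqrt n/\log^2n$. The operator
$$\Sigma+s(\hat\Sigma-\Sigma)-z=|\Sigma-z|^{1/2}\big(\operatorname{sign}(\Sigma-z)+s\mathcal E\big)|\Sigma-z|^{1/2}$$
is then invertible for all $s\in[0,1]$. Hence $\Sigma$ and $\hat\Sigma$ have equally many eigenvalues above $z$. ∎

**Proof of Lemma 6.2** (Quadrature). For $s\ge\rho_J$, let $e(s)$ be the squared $(A+s)$-norm error of the $m$-th CG iterate for $(A+s)w=v$. Galerkin orthogonality gives, for every polynomial $p$ of degree at most $m$ with $p(-s)\ne0$,
$$e(s)=v^\top(A+s)^{-1}v-\mathsf Q_m^v\Big[\frac1{x+s}\Big]\le\frac{\|v\|^2}s\max_j\frac{p(\hat\lambda_j)^2}{p(-s)^2}.$$
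Let $r=\lfloor m_J/2\rfloor$ and $\bar x=Cr^{-\gamma}\ge\hat\lambda_{r+1}$. With the Chebyshev polynomial $\mathcal T_r$, take
$$p(x)=\mathcal T_r(1-2x/\bar x)\prod_{i\le r}(\hat\lambda_i-x).$$
We have $\mathcal T_r(1+2u)\ge\frac12e^{r(1\wedge\sqrt u)}$ for $u\ge0$. Also $r\ge n^c$ and $r\sqrt{\rho_J/\bar x}\ge c(\log n)^{1+\gamma/2}$. Therefore
$$e(s)\le\frac{4n^2}s\Big(\frac{\hat\lambda_1}{\hat\lambda_1+s}\Big)^2\exp\big(-c(\log n)^{1+\gamma/2}\big).$$

This proves the claims for the iterate and the first function. For the second function, the quadrature equals $\rho^2\|A^{1/2}\mathsf Cv\|^2$, so the bound on the iterate applies. For the third, we have $\log(1+x/\rho)=\int_\rho^\infty(s^{-1}-(x+s)^{-1})\,ds$, so the error is $\int_\rho^\infty e(s)\,ds$. ∎

**Proof of Lemma 6.3** (Posterior spread). Put $\mathcal R=I-S_n^*\mathsf CS_n$. Since $0\preceq\mathsf C\preceq(A+\rho)^{-1}$, we have $0\preceq\mathcal R\preceq I$. The spread equals $\tau^2\operatorname{tr}(\mathcal R\Sigma)$.

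The operator $\Sigma-2\hat\Sigma$ is bounded above by both $\Sigma$ and $t_nI$. Its positive part thus has trace at most $\sum_j(\lambda_j\wedge t_n)\le Cr^{1-\gamma}$. Hence
$$\operatorname{tr}(\mathcal R\Sigma)\le2\operatorname{tr}(A-A\mathsf CA)+Cr^{1-\gamma}.$$

For $u\in\mathbb R^n$ and $s$ in the action space, $u^\top A\mathsf CAu\ge2s^\top Au-s^\top(A+\rho)s$. Equivalently,
$$u^\top(A-A\mathsf CA)u\le(u-s)^\top A(u-s)+\rho\|s\|^2 .$$
Take $s=\Pi u$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}\{s_j:j\le r\}$. Summing over an orthonormal basis gives
$$\operatorname{tr}(A-A\mathsf CA)\le\operatorname{tr}((I-\Pi)A)+\rho r\le\sum_{j\le r}\hat\lambda_j\|s_j-\hat u_j\|^2+\sum_{j>r}\hat\lambda_j+\rho r .$$
Lemma 6.1(2) completes the proof. ∎

**Proof of Lemma 6.4** (Spectral localization). The mass $\omega_j(\mathbb R)=\|\phi_j\|_n^2$ has mean one and variance at most $C/n$. The integral is the squared norm of
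$$(A+\lambda_j)^{-1}(A-\lambda_j)S_n\phi_j=S_n(\hat\Sigma+\lambda_j)^{-1}(\hat\Sigma-\Sigma)\phi_j .$$
On $\Omega_n$ we have $\hat\Sigma+\lambda_j\succeq(\Sigma+\lambda_j)/2$. The integral is therefore at most $2\|(\Sigma+\lambda_j)^{-1/2}(\hat\Sigma-\Sigma)\phi_j\|_{\mathbb H}^2$.

The vector inside this norm is the centered average of $\phi_j(X_i)(\Sigma+\lambda_j)^{-1/2}k(\cdot,X_i)$. By (Emb), its second moment is at most $Cj/n$. Each index thus fails with probability at most $C/\log^2n$, and a union bound applies. ∎

**Proof of Lemma 6.5** (Resolution of polynomials). Put $N=C_1m$ and $\Lambda=N^{-\gamma}$, so that $a=\Lambda/N^2$. Let
$$\tilde p(s)=p(\Lambda s^2)(1-s^2)^{2m},$$
a polynomial of degree at most $8m$. Write $\|\tilde p\|$ for its supremum on $[-1,1]$. Chebyshev's growth bound gives
$$\sup_{[0,\Lambda]}|p|\le6^{2m}\sup_{[0,\Lambda/2]}|p|\le12^{2m}\|\tilde p\|.$$
Hence $\|\tilde p\|$ is attained at a point of $[0,\sqrt{11/12}]$.

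By Lemma 6.1(3), the points $(\hat\lambda_j/\Lambda)^{1/2}$ with $a<\hat\lambda_j\le\Lambda$ form a $C/N$-net of $[0,1]$, where $C$ depends only on $\gamma$. Bernstein's inequality gives $|\tilde p'|\le Cm\|\tilde p\|$ on $[0,0.99]$. For $C_1$ large, it follows that
$$\|\tilde p\|\le2\max_{\hat\lambda_j>a}|p(\hat\lambda_j)| .$$

For complex $s$, the Bernstein–Walsh inequality gives $|\tilde p(s)|\le e^{8m|s|}\|\tilde p\|$. Taking $|s|\le\sqrt2/N$ shows that $|p|\le C\|\tilde p\|$ on the complex disc of radius $2a$. Cauchy's estimates for the Taylor coefficients give the claim. ∎

**Proof of Lemma 6.6** (A missed spike). The rank of $\Pi_*$ is $O(j_*)=o(E)$, so $\|\Pi_*\varepsilon\|\le\|\Pi_*\mathbf f_0\|$ with high probability. The condition in (1) then implies $\|\Pi_*v\|\le\|\Pi_*\mathbf f_0\|/2$. This proves (1).

For (2), suppose that one of the posteriors gives the ball mass greater than $1/2$. By symmetry, its mean $\mu$ lies in the ball. The median and the second moment of a Gaussian norm are comparable, so the covariance operator has trace at most $CE/n$.

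This operator is positive and differs from the prior covariance by an operator of rank at most $m$. By interlacing, its trace is at least $\tau^2\sum_{j>m}\lambda_j$. Consequently,
$$\rho\ge c(m+1)^{1-\gamma}/E\ge cD^{-\gamma}\ell^{\gamma+1}\ge16\lambda_{j_*}.$$

For CG, let $\vartheta_i\ge0$ be the eigenvalues of $V^\top AV$. The residual polynomial representation gives $\boldsymbol\mu=p(A)Y$ with
$$p(x)=\frac x{x+\rho}\Big(1-\prod_i\frac{\vartheta_i-x}{\vartheta_i+\rho}\Big).$$
For $0\le x\le\rho$, every factor in the product has modulus at most one. Hence $|p|\le1/4$ on $[0,2\lambda_{j_*}]$. For the eigenvector posterior, each coordinate of $Y$ is multiplied by $0$ or $x/(x+\rho)$, and the same bound holds. Part (1) now gives $n\|\mu-f_0\|_n^2\ge E/8$.

On the other hand, (A.5) gives $\|\mu-f_0\|_{\mathbb H}^2\le CD^\gamma(1+\|Y\|^2/n)$. By Lemma 6.1(1),
$$n\|\mu-f_0\|_n^2\le\tfrac3{200}E+O_P(nt_nD^\gamma)=\tfrac3{200}E+o_P(E),$$
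uniformly in $m$ and $\tau$. This is a contradiction. ∎

**Lemma B.1** (Stable quadrature). *Let $z_1,\dots,z_L$ be the Chebyshev nodes of $[0,1]$, with $L$ large, and let $\eta=L^{-4}$. Let $\pi_l$ be probability measures on $[z_l-2\eta,z_l+2\eta]$. Then every polynomial $q$ of degree less than $L$ satisfies*
$$\sup_{[0,1]}|q|\le CL^3\max_l\Big|\int yq(y)\,d\pi_l\Big| .$$
*For a finite signed measure $\Delta$ on $[0,1]$, put*
$$\|\Delta\|_*=\sup\Big\{\Big|\int yq(y)\,d\Delta\Big|:\ \deg q<L,\ \sup_{[0,1]}|q|\le1\Big\}.$$
*Then there are numbers $v_l$ with $\|\Delta-\sum_lv_l\pi_l\|_*=0$ and $\sum_l|v_l|\le CL^3\|\Delta\|_*$.*

*Proof.* The nodes have distance at least $cL^{-2}$ from each other and from the endpoints, and their Lebesgue constant is at most $L$. Markov's inequality gives $\sup|q'|\le2L^2\sup|q|$. With the probability measures $d\pi_l'=y\,d\pi_l/\int y\,d\pi_l$, we obtain
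$$\sup|q|\le L\max_l|q(z_l)|\le L\max_l\Big|\int q\,d\pi'_l\Big|+4\eta L^3\sup|q| .$$
Since $4\eta L^3\le1/2$ and $\int y\,d\pi_l\ge cL^{-2}$, the first claim follows. The second is its dual, by the Hahn–Banach theorem. ∎

## Appendix C Proofs for the examples

**Proof of Corollary 5.1** (Phase transition). Rate optimality is Theorem 4.1(2). For $D_0=\sqrt n$, the exponent of $n$ in $P_\beta$ is
$$\frac{\gamma(\gamma+1)}{2(\gamma+2)(\gamma+2b)}\ \vee\ \frac{\gamma(\gamma-1)}{(\gamma+2)(2\gamma-1)} .$$
The ratio of each term to the exponent $1/(2b+1)$ of $D_\beta$ increases with $b$. It therefore suffices to take $2b=\gamma$.

There, the first term is below $1/(\gamma+1)$ exactly when $\gamma<1+\sqrt8$. The second is below $1/(\gamma+1)$ exactly when $\gamma^3-2\gamma^2-4\gamma+2<0$, that is, when $\gamma<\gamma_*$. Since $\gamma_*<1+\sqrt8$, this proves (1).

For $\gamma>\gamma_*$, the second inequality is strictly reversed. By continuity, it stays reversed for $\beta_0$ slightly above $d/2$. Theorem 4.2 then gives (2). ∎

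**Proof of Corollary 5.2** (Matérn prior). The RKHS is $H^s([0,1]^d)$ with $s=\alpha+d/2$, up to equivalence of norms. We use three standard facts about these spaces; see [ET96].

First, the approximation numbers of the embedding into $L^2$ are of order $j^{-s/d}$, which is (EVD). Second, $\|g\|_\infty\le C\|g\|_2^{1-1/\gamma}\|g\|_{H^s}^{1/\gamma}$. By Young's inequality, this gives
$$|g(x)|^2\le Ct^{-1/\gamma}\big(\|g\|_2^2+t\|g\|_{\mathbb H}^2\big),$$
and taking the supremum over $g$ yields (Emb). Third, interpolation between $L^2$ and $H^s$ identifies the $S^\beta$-norm with an equivalent norm on $H^\beta$ for $0<\beta\le s$. Theorem 4.1 now applies. ∎
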